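\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Tight, Distribution-Free Prediction Intervals\\ from $K$ Non-Nested Networks at a Cost of $\log\log K$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kivaranovic, Johnson and Leeb select one of $K$ separately trained prediction intervals on $n$ holdout points. They bound by $K\exp(-2\epsilon^2n)$ the probability that its coverage, given the data, falls $\epsilon$ short of $1-\alpha$. Fixed-sequence testing removes the factor $K$. However, both rules need $n$ of order $\alpha\log(K)/\epsilon^2$ if the selected interval must also be tight, that is, not needlessly conservative. We show that the true dependence on $K$ is doubly logarithmic. Our first method replaces the factor $K$ by $\lceil\log_2(K+1)\rceil$ and adds tightness, with no assumption on the networks. Our second method is valid for arbitrary networks, and tight whenever their true coverages are nearly monotone, with
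\[
n\asymp\frac{\alpha\log(1/\delta)}{\epsilon^2}+\frac{\log\log K}{\epsilon}
\]
holdout points at confidence $1-\delta$. It reweights the networks by the exponential of a Hilbert transform. A matching lower bound shows that no selection rule can improve either term by more than a constant factor.
\end{abstract}

\section{Introduction}

A network trained to output a prediction interval (PI) at a nominal level rarely attains that level. \citet{kjl} therefore train $K$ networks along a grid of nominal levels, and return the first one that covers a fraction $1-\alpha$ of a holdout set of size $n$. Their Theorem 2 states that
\begin{equation}\label{eq:kjl}
\Prob(\text{coverage given the data}\le 1-\alpha-\epsilon)\le K\exp(-2\epsilon^2n),
\end{equation}
a property they call Probably Approximately Valid (PAV). The factor $K$ arises because separately trained intervals need not be nested.

For nested families, split conformal calibration gives guarantees that do not involve $K$ \citep{vovk,park}. Without nesting, validity alone can also be had at no cost in $K$, by scanning from the widest interval and stopping at the first failure \citep{bates,ltt}. One unlucky network then halts the scan, and the interval returned may be far too wide. \citet{yang} either accept a coverage loss of order $\sqrt{\log(K)/n}$ or split the holdout again. \citet{liang} obtain average coverage without a further split, with asymptotic guarantees on width. \citet{wu} compare Bonferroni correction with splitting under a PAV requirement. For non-monotone losses, studied also by \citet{ang26}, \citet{aldirawi} show that $\sqrt{\log(K)/n}$ is the sharp excess risk of the rule that returns the first passing index. They point out that this is not a lower bound for all rules.

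We ask how much holdout data is needed to select a network that is both valid and tight. Scanning in either direction needs order $\alpha\log(K)/\epsilon^2$ points, even when the true coverages are monotone. For fixed $\alpha$, noisy binary search with a fresh point for each evaluation also needs order $\log(K)/\epsilon^2$ points \citep{karp,gretta}. We show that $\log K$ can be replaced by $\log\log K$ for arbitrary networks. Under nearly monotone coverage, this term needs to be divided by $\epsilon$ only, and it cannot be reduced further.

Section \ref{sec:setup} defines tightness, and Section \ref{sec:hilbert} recalls the one analytic tool we need. Section \ref{sec:construction} gives the two procedures and their guarantees. Section \ref{sec:lower} proves the lower bounds.

\subsection{Valid and tight prediction intervals}\label{sec:setup}

The data are i.i.d.\ copies of $(X,Y)$, split into a training set $D_1$ and a holdout set $D_2=(X_i,Y_i)_{i\le n}$. The intervals $\Gamma_1(x),\dots,\Gamma_K(x)$ are fit on $D_1$ and listed from nominally narrowest to nominally widest. The fallback is $\Gamma_{K+1}(x)=\mathbb{R}$. We condition throughout on $D_1$ and on any randomness used in training. Fix $\alpha\in(0,1)$ and write
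\[
p_k=\Prob(Y\in\Gamma_k(X)),\qquad Z_{ik}=\one\{Y_i\in\Gamma_k(X_i)\},\qquad p_0=0,\quad p_{K+1}=1.
\]
The dependence among $Z_{i1},\dots,Z_{iK}$ is arbitrary. A \emph{selection rule} is a possibly randomized function $\hat k\in\{1,\dots,K+1\}$ of $D_2$. The coverage of the selected interval given the data is $p_{\hat k}$.

\begin{definition}
An index $k$ is \emph{valid} if $p_k>1-\alpha-\epsilon$. It is \emph{tight} if it is valid and
\[
\min(p_{k-1},p_k)<1-\alpha+3\epsilon.
\]
\end{definition}

PAV asks that $\hat k$ be valid with high probability, which the fallback always is. A tight interval can over-cover substantially only if the preceding one does not. In particular, if all networks from some index $k^*$ onward have coverage at least $1-\alpha+3\epsilon$, then every tight index is at most $k^*$. So when mean length increases with $k$, a tight interval is no longer than $\Gamma_{k^*}$.

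\begin{definition}
The coverages are \emph{nearly monotone} if $p_j\le p_k+\epsilon/2$ for all $1\le j<k\le K$.
\end{definition}

This condition concerns only the $K$ numbers $p_k$, and the intervals may cross in any way. Under it, all networks before a tight one have coverage below $1-\alpha+3.5\epsilon$. None of our validity claims uses the condition.

\subsection{The finite Hilbert transform}\label{sec:hilbert}

Let $\nu$ be the arcsine law on $(-1,1)$, with density $1/(\pi\sqrt{1-s^2})$. For a step function $g$ on $(-1,1)$, define
\[
Hg(s)=\frac1\pi\,\mathrm{p.v.}\!\int_{-1}^1\frac{g(v)}{v-s}\,dv .
\]
This is a finite sum of logarithms. It is large at points that have negative values of $g$ to their left and positive values to their right. The next lemma says that such points are rare. It is classical, and the proof is Zygmund's argument for the exponential integrability of conjugate functions \citep[Chapter VII]{zygmund}.

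\begin{lemma}\label{lem:hilbert}
If $|g|\le1$ and $0<\eta\le1$, then
\[
\int(Hg)^2\,d\nu=\int g^2\,d\nu\qquad\text{and}\qquad\int e^{\eta Hg}\cos(\eta g)\,d\nu\le1 .
\]
\end{lemma}

\begin{proof}
The substitution $s=-\cos x$ turns $\nu$ into the uniform law on $(0,\pi)$. Extend $G(x)=g(-\cos x)$ to an odd function on $(-\pi,\pi)$, with sine series $\sum_{j\ge1}c_j\sin jx$. Since
\[
\cot\frac{x-y}2-\cot\frac{x+y}2=\frac{2\sin y}{\cos y-\cos x},
\]
$Hg(-\cos x)$ is minus the conjugate function of $G$. Its Fourier series is therefore $\sum_j c_j\cos jx$, and Parseval's identity gives the first claim.

The function $\Phi(z)=\sum_jc_jz^j$ is analytic in the unit disc and vanishes at $0$. Its imaginary part is the Poisson integral of $G$, so $|\mathrm{Im}\,\Phi|\le1$. Hence $\mathrm{Re}\,e^{\eta\Phi}=e^{\eta\,\mathrm{Re}\,\Phi}\cos(\eta\,\mathrm{Im}\,\Phi)$ is positive and harmonic. It has mean $1$ on each circle about $0$, and by symmetry on each upper half-circle. For almost every $x\in(0,\pi)$, $\Phi(re^{ix})\to Hg(-\cos x)+iG(x)$ as $r\uparrow1$. Fatou's lemma gives the second claim.
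\end{proof}

\section{Construction of tight PAV intervals}\label{sec:construction}

Both guarantees are stated in terms of
\[
\beta(n)=\exp\Big(-n\epsilon^2\max\Big\{2,\frac1{2\alpha+3\epsilon}\Big\}\Big)\le\exp(-2\epsilon^2n).
\]

\subsection{Arbitrary networks}

Ordinary bisection on the empirical coverages inspects few networks. However, the holdout decides which ones, so the union bound still runs over all of them. Algorithm \ref{alg:bisect} stops as soon as a comparison is close. It then only takes turns that the true coverages would also have taken. We state it for a sublist $S$ of the networks, which is needed later.

\begin{algorithm}[ht]
\caption{Stopped Bisection}\label{alg:bisect}
\begin{algorithmic}
\STATE {\bfseries Input:} A sample with empirical coverages $\hat p_k$, a list $S=\{s_1<\dots<s_M\}\subseteq\{1,\dots,K\}$.
\STATE {\bfseries Set:} $s_0=0$, $s_{M+1}=K+1$, $l=0$, $r=M+1$.
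\WHILE{$r-l>1$}
\STATE Set $j=\lfloor(l+r)/2\rfloor$.
\STATE If $\hat p_{s_j}<1-\alpha$, set $l=j$. If $\hat p_{s_j}>1-\alpha+2\epsilon$, set $r=j$.
\STATE If neither holds, {\bfseries return} $\hat k=s_j$.
\ENDWHILE
\STATE {\bfseries Return:} $\hat k=s_r$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:bisect}
Let $\epsilon>0$, and let $\hat k$ be the result of Algorithm \ref{alg:bisect} on $D_2$ with $S=\{1,\dots,K\}$. For all networks and all distributions,
\[
\Prob(\hat k\text{ is not tight})\le\lceil\log_2(K+1)\rceil\,\beta(n).
\]
\end{theorem}

In particular, \eqref{eq:kjl} holds for this rule with $\lceil\log_2(K+1)\rceil$ in place of $K$. Only the inspected networks have to be trained. On a grid of $1000$ levels, both the prefactor and the number of trained networks are at most $10$.

\begin{proof}[Proof of Theorem \ref{thm:bisect}]
Consider any fixed list $S$, and let $k^-$ be the predecessor of $\hat k$ in $S\cup\{0\}$. We show that, except with probability $\lceil\log_2(|S|+1)\rceil\beta(n)$,
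\begin{equation}\label{eq:list}
\hat k\text{ is valid, and either }\ p_{\hat k}<1-\alpha+3\epsilon\ \text{ or }\ p_{k^-}\le1-\alpha+\epsilon .
\end{equation}
For the full list $k^-=\hat k-1$, so \eqref{eq:list} implies tightness.

Call $k$ \emph{low} if $p_k\le1-\alpha+\epsilon$, and \emph{high} otherwise. The \emph{reference run} is the bisection that sets $l=j$ at low indices, sets $r=j$ at high ones, and never returns early. It inspects a nonrandom set of at most $\lceil\log_2(|S|+1)\rceil$ indices.

Say that a low index errs if $\hat p_k\ge p_k'+\epsilon$, where $p_k'=\max(p_k,1-\alpha-\epsilon)$. Say that a high index errs if $\hat p_k\le p_k-\epsilon$. In the first case, raising the success probability from $p_k$ to $p'_k$ only makes the error more likely. Each error probability is therefore at most that of a one-sided deviation $\epsilon$ of a Bernoulli mean with variance at most $\alpha+\epsilon$. By the inequalities of Hoeffding and Bernstein, it is at most $\beta(n)$. Assume that no index of the reference run errs.

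At a low index of that run, $\hat p_k<p_k'+\epsilon\le1-\alpha+2\epsilon$, so the algorithm sets $l=j$ or returns $k$. If it returns $k$, then $1-\alpha\le\hat p_k<p'_k+\epsilon$. This forces $p_k>1-\alpha-\epsilon$, and \eqref{eq:list} holds.

At a high index, $\hat p_k>p_k-\epsilon>1-\alpha$, so the algorithm sets $r=j$ or returns $k$. If it returns $k$, then $p_k<\hat p_k+\epsilon\le1-\alpha+3\epsilon$, and \eqref{eq:list} holds.

By induction, the algorithm follows the reference run until it returns. If it completes the loop, then $s_r$ is high or equals $K+1$, and $k^-=s_l$ is low or equals $0$. Again \eqref{eq:list} holds.
\end{proof}

\subsection{Nearly monotone coverage}

In the sample size given by Theorem \ref{thm:bisect}, $\log\log K$ is multiplied by $\alpha/\epsilon^2$. To reduce this factor to $1/\epsilon$, we spend part of the holdout on a shortlist whose size is bounded independently of $K$. Let $K\ge3$ and $0<\epsilon\le\alpha/3$, and put $t=1-\alpha+2\epsilon$.

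We keep a probability vector $w$ on the networks, and represent network $k$ by a subinterval of $(-1,1)$ with $\nu$-measure $w_k$. The mean of $Z_{ik}-t$ is negative before the place where the coverage crosses $t$, and positive after it. If this place has weight $e^{-h}$, the Hilbert transform collects a signal of order $\epsilon$ from each of about $h$ scales. By Lemma \ref{lem:hilbert}, the cost of normalizing does not grow with $h$. One observation thus shrinks a large $h$ by a factor $1-c\epsilon$ on average, starting from $h\le\log K$.

The step sizes are nonrandom. Set $B_0=\log K$ and
\begin{equation}\label{eq:steps}
\eta_i=\min\Big\{1,\frac{\epsilon B_{i-1}}{14\alpha}\Big\},\qquad B_i=\Big(1-\frac{\epsilon\eta_i}{14}\Big)B_{i-1},
\end{equation}
and let $T$ be the first index with $B_T\le1$. A step with $\eta_i=1$ lowers $\log B$ by at least $\epsilon/14$. Any other step raises $1/B$ by at least $\epsilon^2/(196\alpha)$. Hence
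\begin{equation}\label{eq:T}
T\le\frac{14\log\log K}{\epsilon}+\frac{196\alpha}{\epsilon^2}+2 .
\end{equation}

\begin{algorithm}[ht]
\caption{Hilbert-Weighted Selection}\label{alg:hilbert}
\begin{algorithmic}
\STATE {\bfseries Input:} Holdout data $D_2$ with $n>T$, an integer $d\ge1$.
\STATE {\bfseries Set:} $w=(1/K,\dots,1/K)$.
\FOR{$i=1$ to $T$}
\STATE Cut $(-1,1)$ into consecutive intervals $I_1,\dots,I_K$, from left to right, with $\nu(I_k)=w_k$.
\STATE Let $g$ equal $Z_{ik}-t$ on $I_k$.
\STATE Set $\tilde w_k=\int_{I_k}e^{\eta_iHg}\cos(\eta_ig)\,d\nu$ for all $k$, and then $w=\tilde w/\sum_k\tilde w_k$.
\ENDFOR
\STATE {\bfseries Set:} $k_j=\min\{k:w_1+\dots+w_k\ge j2^{-d}\}$ for $j=1,\dots,2^d$.
\STATE {\bfseries Set:} $S=\{k_j,\,k_j+1:1\le j\le2^d\}\cap\{1,\dots,K\}$.
\STATE {\bfseries Return:} The result of Algorithm \ref{alg:bisect} for $S$ and the last $n-T$ points of $D_2$.
\end{algorithmic}
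\end{algorithm}

\begin{theorem}\label{thm:main}
Let $K\ge3$ and $0<\epsilon\le\alpha/3$, and let $\hat k$ be the result of Algorithm \ref{alg:hilbert}. For all networks and all distributions,
\[
\Prob(p_{\hat k}\le1-\alpha-\epsilon)\le(d+2)\,\beta(n-T).
\]
If the coverages are nearly monotone, then also
\[
\Prob(\hat k\text{ is not tight})\le(d+2)\,\beta(n-T)+22/d .
\]
For $\delta\in(0,1)$ and $d=\lceil44/\delta\rceil$, both bounds are at most $\delta$ as soon as
\begin{equation}\label{eq:n}
n\ge\frac{\alpha\,(210+6\log(1/\delta))}{\epsilon^2}+\frac{14\log\log K}{\epsilon}.
\end{equation}
\end{theorem}

The first term of \eqref{eq:n} is needed, up to a constant, just to test a single network. The second term is of no larger order for all $K\le\exp(\delta^{-\alpha/\epsilon})$.

The proof uses two lemmas. The first identifies a block of networks that should receive weight, and the second shows that it does. Put $\mu_k=p_k-t$. Call $k\in\{1,\dots,K+1\}$ a \emph{cut} if $\mu_j<\epsilon$ for all $1\le j<k$ and $\mu_j>-\epsilon$ for all $k\le j\le K$.

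\begin{lemma}\label{lem:block}
If the coverages are nearly monotone, there are a nonempty block $J\subseteq\{1,\dots,K\}$ of consecutive indices and a number $m\in[\epsilon/2,1]$ such that:
\begin{enumerate}
\item[(a)] $\mu_k\le-m$ to the left of $J$, $\mu_k\ge m$ to the right of $J$, and $|\mu_k|\le2m$ on $J$;
\item[(b)] for each $k\in J$, either $k$ or $k+1$ is a cut.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $|\mu_k|<\epsilon/2$ for some $1\le k\le K$. Among $1,\dots,K$, let $a$ be the first index with $\mu_a>-\epsilon/2$, and $b$ the last with $\mu_b<\epsilon/2$. Then $a\le b$. Near monotonicity gives $\mu_j>-\epsilon$ for $j\ge a$ and $\mu_j<\epsilon$ for $j\le b$. Take $J=\{a,\dots,b\}$ and $m=\epsilon/2$. Then (a) holds, and every element of $J$ is a cut.

Otherwise $|\mu_k|\ge\epsilon/2$ for all $1\le k\le K$, and near monotonicity forces the negative values to precede the positive ones. Let $b$ be the first index with $\mu_b>0$, or $K+1$ if there is none. Then $b$ is a cut. Choose $j^*\in\{b-1,b\}\cap\{1,\dots,K\}$ to minimize $A=|\mu_{j^*}|$, and take $J=\{j^*\}$. Near monotonicity gives $\mu_j\le-A+\epsilon/2$ for $j<b$ and $\mu_j\ge A-\epsilon/2$ for $j\ge b$. So (a) holds with $m=\max(\epsilon/2,A-\epsilon/2)\ge A/2$.
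\end{proof}

\begin{lemma}\label{lem:weight}
Let $J$ be as in Lemma \ref{lem:block}. After step $i$ of Algorithm \ref{alg:hilbert}, let $h_i=-\log\sum_{k\in J}w_k$. Then $\E h_T\le15$.
\end{lemma}

\begin{proof}
Each $h_i$ takes finitely many values, all finite. Fix a step $i$ and condition on the earlier observations. Write $\eta=\eta_i$ and $h=h_{i-1}$. Let $I=\bigcup_{k\in J}I_k$, an interval with endpoints $a<b$ and $\nu(I)=e^{-h}$. Let $\langle\cdot\rangle_I$ denote the average over $I$ with respect to $\nu$.

By Lemma \ref{lem:hilbert}, $\sum_k\tilde w_k\le1$, so normalizing does not decrease any weight. Jensen's inequality and the bound $-\log\cos x\le x^2$ for $|x|\le1$ give
\begin{equation}\label{eq:jensen}
h_i\le h-\log\big\langle e^{\eta Hg}\cos(\eta g)\big\rangle_I\le h-\eta\langle Hg\rangle_I+\eta^2\langle g^2\rangle_I .
\end{equation}
For $k\in J$,
\begin{equation}\label{eq:second}
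\E(Z_{ik}-t)^2=t(1-t)+(1-2t)\mu_k\le\alpha+2m .
\end{equation}
By linearity, $\langle Hg\rangle_I$ has conditional mean $\langle Hf\rangle_I$, where $f$ equals $\mu_k$ on $I_k$. We split $f=f\one_I+f\one_{I^c}$. The Cauchy--Schwarz inequality and the isometry in Lemma \ref{lem:hilbert} give
\begin{equation}\label{eq:inner}
|\langle H(f\one_I)\rangle_I|\le\nu(I)^{-1/2}\,\|f\one_I\|_{L^2(\nu)}\le2m .
\end{equation}
For $a<s<b$, Lemma \ref{lem:block}(a) gives
\[
H(f\one_{I^c})(s)\ge\frac m\pi\Big(\log\frac{1+s}{s-a}+\log\frac{1-s}{b-s}\Big).
\]
Both logarithms are nonnegative. One of the two numerators is at least $1$, and both denominators are at most $b-a$. Also $b-a\le\pi\nu(I)$, because the density of $\nu$ is at least $1/\pi$. Therefore
\begin{equation}\label{eq:outer}
\langle H(f\one_{I^c})\rangle_I\ge\frac m\pi(h-\log\pi).
\end{equation}

Insert \eqref{eq:second}--\eqref{eq:outer} into \eqref{eq:jensen}, and use $\eta^2\le\eta$ and $\log\pi+4\pi<14$. The conditional mean of $h_i$ is then at most
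\[
h-\frac{\eta m}\pi(h-\log\pi)+4\eta m+\alpha\eta^2\le h-\frac{\eta m}\pi(h-14)+\alpha\eta^2 .
\]
Since $m$ and $\eta_i$ are nonrandom, $e_i=\E h_i-14$ satisfies
\[
e_i\le(1-\eta_im/\pi)\,e_{i-1}+\alpha\eta_i^2 .
\]
We have $e_0\le\log K=B_0$ and $\epsilon/7\le m/\pi<1$. By \eqref{eq:steps}, $\alpha\eta_i^2\le\epsilon\eta_iB_{i-1}/14$. So $e_{i-1}\le B_{i-1}$ implies
\[
e_i\le(1-\epsilon\eta_i/7)B_{i-1}+\epsilon\eta_iB_{i-1}/14=B_i .
\]
By induction, $e_T\le B_T\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The list $S$ has at most $2^{d+1}$ elements and is independent of the last $n-T$ points. Hence \eqref{eq:list} fails with probability at most $(d+2)\beta(n-T)$. This proves the first bound.

Now let the coverages be nearly monotone. Since $h_T\ge0$, Lemma \ref{lem:weight} and Markov's inequality show that $\sum_{k\in J}w_k\ge2^{-d}$, except with probability $15/(d\log2)\le22/d$. On this event some $k_j$ lies in $J$. By Lemma \ref{lem:block}(b), $S\cup\{K+1\}$ then contains a cut $k$.

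Suppose that \eqref{eq:list} holds as well. If $p_{\hat k}<1-\alpha+3\epsilon$, then $\hat k$ is tight. Otherwise $k^-=0$ or $\mu_{k^-}\le-\epsilon$, so $k^-<k$. As $\hat k$ is the successor of $k^-$ in $S\cup\{K+1\}$, we get $\hat k\le k$. By the definition of a cut, $p_{\hat k-1}<t+\epsilon=1-\alpha+3\epsilon$, and $\hat k$ is tight. This proves the second bound.

Finally, $d=\lceil44/\delta\rceil$ gives $22/d\le\delta/2$ and $d+2\le47/\delta$. From \eqref{eq:T}, \eqref{eq:n} and $\alpha/\epsilon^2\ge9$, we obtain $n-T\ge3\alpha\log(94/\delta^2)/\epsilon^2$. Because $2\alpha+3\epsilon\le3\alpha$, this gives $\beta(n-T)\le\delta^2/94$, and so $(d+2)\beta(n-T)\le\delta/2$.
\end{proof}

\subsection{Discussion of contributions}

Theorem \ref{thm:bisect} is elementary. Its principle, that coarse answers limit what repeated use of a holdout can reveal, is familiar from adaptive data analysis \citep{blum}. Halting between two thresholds is used for private query answering by \citet{bun}. Unlike the rule behind \eqref{eq:kjl}, Algorithm \ref{alg:bisect} takes $\epsilon$ as an input. It may also overlook an isolated good network early in the list. Proposition \ref{prop:scan} shows that finding such a network costs $\log K$ for every rule.

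Our main contribution is Theorem \ref{thm:main} together with the matching lower bound below. Multiplicative reweighting with a logarithmic potential is standard in noisy binary search \citep{burnashev,karp,gretta}. There, an observation is evaluated at one index and lowers the potential by an additive amount of order $\epsilon^2$. A holdout point can be evaluated at every index. The Hilbert transform turns these arbitrarily dependent evaluations into a proportional decrease of the potential.

Algorithm \ref{alg:hilbert} uses all $K$ networks, and its constants are large. Its purpose is to determine the optimal rate. For grids of realistic size, Algorithm \ref{alg:bisect} has the better bound.

\section{Lower bounds}\label{sec:lower}

In this section $K\ge3$, $\alpha\le1/2$, $0<\epsilon\le\alpha/12$ and $0<\delta\le1/8$. We use one fixed family of networks. Let $X\in\{0,1\}^K$, $Y=0$ and
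\[
\Gamma_k(x)=[\,1-x_k,\;1-x_k+k\,].
\]
The endpoints are affine in $x$, and the length increases with $k$. Here $Z_{ik}=X_{ik}$. So every law of the coverage indicators can occur, and the holdout contains no other information.

Put $p^\pm=1-\alpha\pm3\epsilon$. If $p_k=p^-$ for $1\le k<\theta$ and $p_k\ge p^+$ for $k\ge\theta$, then $\theta$ is the only tight index. We have $p^\pm(1-p^\pm)\ge3\alpha/8$. The Kullback--Leibler divergence between Bernoulli$(p^+)$ and Bernoulli$(p^-)$, in either direction, is bounded by the $\chi^2$ divergence, and hence by
\begin{equation}\label{eq:kl}
\frac{(6\epsilon)^2}{3\alpha/8}=\frac{96\epsilon^2}{\alpha}.
\end{equation}

\subsection{Rules that need $\log K$}

For a nonrandom threshold $q$, the \emph{forward scan} returns the first $k$ with $\hat p_k\ge q$. The \emph{backward scan} returns the first $k$ such that $\hat p_j\ge q$ for all $k\le j\le K$. Both return $K+1$ if there is no such $k\le K$. The forward scan includes the rule of \citet{kjl} and its Bonferroni variants. The backward scan is fixed-sequence testing.

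\begin{proposition}\label{prop:scan}
Each of the following requires $n\ge\alpha\log(K)/(110\epsilon^2)$.
\begin{enumerate}
\item[(a)] A forward or backward scan is tight with probability at least $1-\delta$ whenever $p_1\le\dots\le p_K$.
\item[(b)] For arbitrary coverages, with probability at least $1-\delta$, a selection rule returns a valid index no larger than the first $k$ with $p_k\ge p^+$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:scan}]
Under $\Prob_\pm$, let all indicators be independent Bernoulli$(p^\pm)$. A tight rule returns $1$ under $\Prob_+$ and $K+1$ under $\Prob_-$. Note that $(1-x)^K\ge1-\delta$ implies $x\le2\delta/K$. For the forward scan we get $\Prob_+(\hat p_1\ge q)\ge1-\delta$ and $\Prob_-(\hat p_1\ge q)\le2\delta/K$. For the backward scan we get $\Prob_-(\hat p_K<q)\ge1-\delta$ and $\Prob_+(\hat p_K<q)\le2\delta/K$. In (b), some $k\le K$ has $\Prob_-(\hat k=k)\le\delta/K$, and raising only $p_k$ to $p^+$ makes this probability at least $1-\delta$.

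In each case, an event has probability at least $7/8$ under one law and at most $1/(4K)$ under another, and the laws can be taken to differ in one coordinate. The data processing inequality and \eqref{eq:kl} give
\[
96n\epsilon^2/\alpha\ge\tfrac78\log(4K)-\log2\ge\tfrac78\log K. \qedhere
\]
\end{proof}

\subsection{All selection rules}

\begin{theorem}\label{thm:lower}
Suppose that a selection rule is tight with probability at least $1-\delta$ under every distribution with $p_1\le\dots\le p_K$. Then
\[
n\ge\max\Big\{\frac{\alpha\log(1/\delta)}{288\,\epsilon^2},\ \frac{\log\log K}{48\,\epsilon}\Big\}.
\]
\end{theorem}

Thus monotone coverage cannot fully replace nesting: no holdout size suffices for all $K$. For the second term, we hide $\theta$ at the end of a path in a binary tree. At each node, the wrong subtree looks like a correct one unless a rare event exposes it. The rare event also restores the correct mean on that subtree. To find $\theta$, a rule must see such an event at every node of the path.

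\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{First term.} Let networks $2,\dots,K$ always cover, and let $p_1$ be $p^+$ or $p^-$. The only tight index is $1$ or $2$, respectively. By the Bretagnolle--Huber inequality, the two error probabilities of a test between laws with divergence $\kappa$ sum to at least $e^{-\kappa}/2$ \citep[Chapter 2]{tsybakov}. With \eqref{eq:kl}, this gives $96n\epsilon^2/\alpha\ge\log(1/(4\delta))\ge\frac13\log(1/\delta)$.

\emph{The distributions for the second term.} Let $L=\lfloor\log_2(K+1)\rfloor$, so that $L\ge\log K$ for $K\ge3$. Networks with index $k\ge2^L$ always cover. Identify the others, from left to right, with the internal nodes of a complete binary tree of depth $L$. Number the leaves $1,\dots,2^L$ from left to right. Then node $k$ lies to the right of leaf $\theta$ exactly when $k\ge\theta$.

Give each internal node a pointer to one of its two children. Let $\theta(v)$ be the leaf reached by following the pointers from $v$. For an internal node $k$ in the subtree of $v$, put $s^v_k=1$ if $k\ge\theta(v)$, and $s^v_k=-1$ otherwise. Let $\rho=6\epsilon/\alpha\le1/2$.

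Given the pointers, one observation is drawn as follows. Mark each internal node independently with probability $\rho$. From the leaves upward, define a vector $V^v$ indexed by the internal nodes in the subtree of $v$. It is empty if $v$ is a leaf. Otherwise, let $u$ be the child to which $v$ points and $u'$ the other child. Let $\sigma=1$ if $u$ is the left child, and $\sigma=-1$ if not. On the subtree of $u$, set $V^v=V^u$. At $v$ itself, and at nodes $k$ in the subtree of $u'$, set
\[
\begin{array}{lll}
V^v_v=0, & V^v_k=V^{u'}_k, & \text{if $v$ is unmarked},\\[3pt]
V^v_v=\sigma/2,\quad & V^v_k=\big(\sigma-(1-\rho)s^{u'}_k\big)/2,\quad & \text{if $v$ is marked}.
\end{array}
\]
All entries lie in $[-1,1]$. By induction, $\E V^v=(\rho/2)s^v$. Indeed, $s^v=s^u$ on the subtree of $u$, while $s^v=\sigma$ at $v$ and on the subtree of $u'$. On that subtree,
\[
\E V^v_k=(1-\rho)\frac\rho2s^{u'}_k+\frac\rho2\big(\sigma-(1-\rho)s^{u'}_k\big)=\frac\rho2\sigma .
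\]

Write $V$, $s$ and $\theta$ for the values at the root. Independently, declare the observation \emph{active} with probability $2\alpha$. If it is inactive, all its indicators equal $1$. If it is active, its $k$th indicator, for $k<2^L$, is $\one\{U_k\le(1+V_k)/2\}$, with independent uniform variables $U_k$ on $[0,1]$. Then
\[
p_k=1-\alpha+\alpha\,\E V_k=1-\alpha+3\epsilon s_k\qquad(k<2^L).
\]
So for every choice of pointers the coverages are nondecreasing, and $\theta$ is the only tight index.

\emph{No rule finds $\theta$.} Draw the pointers independently and uniformly, once, and then draw $n$ observations. Call a node \emph{hidden} if it is unmarked in every active observation. Let $\mathcal A$ be the event that the path from the root to $\theta$ contains a hidden node.

Fix the marks, the activity indicators, the uniform variables and the rule's own randomness. For pointers in $\mathcal A$, reverse the pointer at the topmost hidden node $v$ of the path. This changes $\theta$. The node $v$ remains the topmost hidden node of the new path, so the reversal pairs up the pointer configurations in $\mathcal A$.

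The reversal does not change the data. In an active observation $v$ is unmarked, so $V^v$ consists of its two children's vectors and a zero, whichever way $v$ points. Each ancestor of $v$ points toward $v$, and its vector depends on the subtree it points to only through that subtree's vector. Hence $V$ is unchanged. The rule gives the same answer on both members of a pair, and therefore
\[
\Prob(\hat k\ne\theta)\ge\tfrac12\Prob(\mathcal A).
\]

Let $N$ be the number of active observations. Given $N$ and the pointers, the $L$ nodes of the path are hidden independently, each with probability $(1-\rho)^N\ge e^{-2\rho N}$. By Markov's inequality, $N\le4\alpha n$ with probability at least $1/2$, and then $e^{-2\rho N}\ge e^{-48\epsilon n}$. If $n\le\log(L)/(48\epsilon)$, it follows that
\[
\Prob(\hat k\ne\theta)\ge\tfrac14\big(1-(1-1/L)^L\big)\ge\tfrac14(1-e^{-1})>\tfrac18 .
\]
Some choice of pointers then has error probability above $\delta$, a contradiction. So $n>\log(L)/(48\epsilon)\ge\log\log(K)/(48\epsilon)$.
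\end{proof}

Theorems \ref{thm:bisect}--\ref{thm:lower} combine as follows.

\begin{corollary}\label{cor:minimax}
In the parameter range of this section, consider the smallest holdout size at which, for any $K$ networks, some selection rule is tight with probability at least $1-\delta$ under all distributions with nearly monotone coverages. Up to universal constant factors, it equals
\[
\frac{\alpha\log(1/\delta)}{\epsilon^2}+\frac{\log\log K}{\epsilon}.
\]
Without the restriction on the coverages, its order lies between this quantity and
\[
\frac{\alpha\,(\log(1/\delta)+\log\log K)}{\epsilon^2}.
\]
\end{corollary}

\section{Conclusion}

The factor $K$ in the PAV bound of \citet{kjl} can be replaced by $\lceil\log_2(K+1)\rceil$, under the same assumptions, by a rule that is also tight and trains only that many networks. The resulting $\log\log K$ growth of the holdout size is unavoidable. For nearly monotone coverages, we have determined the optimal size jointly in $K$, $\alpha$, $\epsilon$ and $\delta$.

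For arbitrary coverages, the two bounds of Corollary \ref{cor:minimax} agree up to constants when $\epsilon$ is a fixed fraction of $\alpha$, and also when $\delta\le1/\log K$. Outside these cases they differ by a factor of at most $\alpha/\epsilon$, and we leave that gap open.

\begin{thebibliography}{99}

\bibitem[Aldirawi et~al.(2026)]{aldirawi}
T.~Aldirawi, Y.~Li and W.~Guo. Conformal risk control under non-monotone losses: Theory and finite-sample guarantees. arXiv:2604.01502, 2026.

\bibitem[Angelopoulos(2026)]{ang26}
A.~N. Angelopoulos. Conformal risk control for non-monotonic losses. arXiv:2602.20151, 2026.

\bibitem[Angelopoulos et~al.(2021)]{ltt}
A.~N. Angelopoulos, S.~Bates, E.~J. Cand\`es, M.~I. Jordan and L.~Lei. Learn then test: Calibrating predictive algorithms to achieve risk control. arXiv:2110.01052, 2021.

\bibitem[Bates et~al.(2021)]{bates}
S.~Bates, A.~Angelopoulos, L.~Lei, J.~Malik and M.~I. Jordan. Distribution-free, risk-controlling prediction sets. \emph{Journal of the ACM}, 68(6), 2021.

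\bibitem[Blum and Hardt(2015)]{blum}
A.~Blum and M.~Hardt. The Ladder: A reliable leaderboard for machine learning competitions. In \emph{ICML}, 2015.

\bibitem[Bun et~al.(2017)]{bun}
M.~Bun, T.~Steinke and J.~Ullman. Make up your mind: The price of online queries in differential privacy. In \emph{SODA}, 2017.

\bibitem[Burnashev and Zigangirov(1974)]{burnashev}
M.~V. Burnashev and K.~Sh. Zigangirov. An interval estimation problem for controlled observations. \emph{Problems of Information Transmission}, 10, 1974.

\bibitem[Gretta and Price(2024)]{gretta}
L.~Gretta and E.~Price. Sharp noisy binary search with monotonic probabilities. In \emph{ICALP}, 2024.

\bibitem[Karp and Kleinberg(2007)]{karp}
R.~M. Karp and R.~Kleinberg. Noisy binary search and its applications. In \emph{SODA}, 2007.

\bibitem[Kivaranovic et~al.(2020)]{kjl}
D.~Kivaranovic, K.~D. Johnson and H.~Leeb. Adaptive, distribution-free prediction intervals for deep networks. In \emph{AISTATS}, 2020. arXiv:1905.10634.

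\bibitem[Liang et~al.(2026)]{liang}
R.~Liang, W.~Zhu and R.~F. Barber. Conformal prediction after data-dependent model selection. arXiv:2408.07066, version of April 2026.

\bibitem[Park et~al.(2020)]{park}
S.~Park, O.~Bastani, N.~Matni and I.~Lee. PAC confidence sets for deep neural networks via calibrated prediction. In \emph{ICLR}, 2020.

\bibitem[Tsybakov(2009)]{tsybakov}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Vovk(2012)]{vovk}
V.~Vovk. Conditional validity of inductive conformal predictors. In \emph{ACML}, 2012.

\bibitem[Wu et~al.(2026)]{wu}
F.~Wu, Z.~Yu, S.~Kaski and M.~Caprio. Conformal structure optimisation under a matched guarantee. arXiv:2612.00622, 2026.

\bibitem[Yang and Kuchibhotla(2021)]{yang}
Y.~Yang and A.~K. Kuchibhotla. Finite-sample efficient conformal prediction. arXiv:2104.13871, 2021.

\bibitem[Zygmund(1959)]{zygmund}
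A.~Zygmund. \emph{Trigonometric Series}, Volume I, second edition. Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
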